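# A Direct Proof for Common Neighborhood Estimation over Bipartite Graphs under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of neighbors shared by two vertices of a bipartite graph is a useful statistic, but it depends on private edges. He, Wang, Zhang, Lin and Zhang estimate it under edge local differential privacy (edge LDP) with an unbiased double-source estimator. Their main theorem gives its exact L2 loss, which depends on the two degrees and not on the size of the graph. We give a shorter, self-contained proof for the same estimator, with the same constants. After a change of scale, one identity yields both the mean and the loss, and one density formula yields the privacy of all three rounds. The single-source analysis, which the original proof needs first, becomes a special case. No mechanism theorem or composition theorem is invoked.

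## 1 Introduction

A bipartite graph records links between two kinds of objects, such as customers and their purchases. The overlap between two neighborhoods is the starting point for similarity scores and biclique counts. Since this overlap can reveal individual links, one would like to estimate it under edge LDP [5], where the data curator sees only randomized messages.

He et al. [1] solve this problem with the algorithm `MultiR-DS`. Each query vertex, $u$ or $w$, checks its true neighbors against a noisy list from the other. The curator then averages the two answers with weights $\alpha$ and $1-\alpha$. We take their main theorem to be that the resulting estimator is unbiased and has expected L2 loss exactly

$$
\frac{e^{\varepsilon_1}}{(1-e^{\varepsilon_1})^2}\left(\alpha^2d_u+(1-\alpha)^2d_w+\frac{2\big(\alpha^2+(1-\alpha)^2\big)e^{\varepsilon_1}}{\varepsilon_2^2}\right)
\tag{1}
$$

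[1, Theorem 8]. Here $d_u,d_w$ are the degrees, and $\varepsilon_1,\varepsilon_2$ are the budgets for the lists and the answers. Two companion theorems state that the optimized estimator is no worse than either answer alone, and that the algorithm satisfies $\varepsilon$-edge LDP [1, Theorems 9 and 10]. We prove all three.

**Challenges.** The original argument is elementary, but two things lengthen it.

- *Challenge 1:* Means and variances are computed at three levels: a bit, a single source, and two sources. The fractions involving the flipping probability are carried through every level.
- *Challenge 2:* Privacy rests on four outside results, namely the guarantees for randomized response, the Laplace mechanism, sequential composition and parallel composition. Moreover, the later budgets depend on earlier messages, so composition is needed in an adaptive form.

**Our approaches.** We score a reported edge as $1$ and a reported non-edge as $-r$, where $r=e^{-\varepsilon_1}$. For Challenge 1, the error of a score then has mean $0$ and second moment $r$, and we sum all errors in one step. For Challenge 2, every message is now a noisy version of a quantity that one edge moves by at most $1$. The total budget can therefore be read off the exponent of a joint density.

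**Contributions.**

- We prove unbiasedness and (1) together, with no intermediate lemma (Theorem 1). The comparison with single-source estimators follows, in strict form (Theorem 2).
- We prove privacy from the definition, for every rule that chooses the budgets from the noisy degrees (Theorem 3).

The estimator is due to [1], and our tools are standard (Section 4). The contribution is the shorter derivation.

## 2 Preliminary

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\mathcal A_i,\ \mathcal A'_i$ | true and noisy neighbor lists of vertex $i$ |
| $N(i),\ d_i$ | true neighbor set and degree of $i$ |
| $\mathcal C_2$ | size of $N(u)\cap N(w)$ |
| $\varepsilon_0,\varepsilon_1,\varepsilon_2$ | budgets of the three rounds |
| $r$ | $e^{-\varepsilon_1}$ |
| $\widetilde f_u,\widetilde f_w$ and $f^*$ | single-source and double-source estimators |

### 2.1 Problem definition

Let $G$ be a bipartite graph with layers $U$ and $L$, and let $u,w\in L$ be distinct query vertices. Each $i\in L$ holds a list $\mathcal A_i\in\{0,1\}^U$, whose entry $\mathcal A[i,v]$ is $1$ exactly when $v\in N(i)$. Vertices of $U$ send no messages.

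**Definition 1 (Edge LDP).** A randomizer $R_i$ satisfies $\varepsilon$-edge LDP if
$$\Pr[R_i(x)\in T]\le e^{\varepsilon}\Pr[R_i(x')\in T]$$
for all events $T$ and all lists $x,x'$ at Hamming distance one. In a protocol with several rounds, $R_i$ outputs all messages of vertex $i$. The bound must hold for every $i$, whatever the other vertices send.

**Definition 2 (Expected L2 loss).** The loss of an estimator $f$ is $l2(f)=\mathbb E[(f-\mathcal C_2)^2]$.

**Problem Statement.** For every $G$, $u$ and $w$, determine the mean and loss of the double-source estimator, and show that computing it satisfies $\varepsilon$-edge LDP.

### 2.2 Warm up

**Randomized response [2].** Each bit of a list is flipped independently with probability
$$p=\frac1{1+e^{\varepsilon_1}}=\frac r{1+r}.$$
Thus the odds of keeping a bit to flipping it are $1:r$.

**Laplace noise [3].** The distribution $\mathrm{Lap}(1/\lambda)$ has density $\frac\lambda2e^{-\lambda|t|}$, mean $0$ and second moment $2/\lambda^2$.

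## 3 A direct analysis of the multiple-round approaches

### 3.1 The double-source estimator for $\mathcal C_2$

He et al. define
$$
\widetilde f_u=\sum_{v\in N(u)}\frac{\mathcal A'[w,v]-p}{1-2p}+\mathrm{Lap}\!\left(\frac{1-p}{(1-2p)\varepsilon_2}\right),
\qquad f^*=\alpha\widetilde f_u+(1-\alpha)\widetilde f_w,
$$
where $\widetilde f_w$ is obtained by exchanging $u$ and $w$. Multiply by $\frac{1-2p}{1-p}=1-r$. With the scores $s(1)=1$ and $s(0)=-r$, the definition becomes
$$
(1-r)\widetilde f_u=\sum_{v\in N(u)}s(\mathcal A'[w,v])+Y_u,\qquad Y_u\sim\mathrm{Lap}(1/\varepsilon_2).
\tag{2}
$$
Since $r$ is public, sending (2) is equivalent to sending $\widetilde f_u$.

**The `MultiR-DS` algorithm [1].** Every random draw below uses fresh randomness.

> **Round 1.** For a fixed $\varepsilon_0\in(0,\varepsilon)$, each $i\in L$ sends $d_i+\mathrm{Lap}(1/\varepsilon_0)$. From these messages, the curator computes $\alpha\in[0,1]$ and $\varepsilon_1,\varepsilon_2>0$ with $\varepsilon_0+\varepsilon_1+\varepsilon_2=\varepsilon$.
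>
> **Round 2.** Vertices $u$ and $w$ publish $\mathcal A'_u$ and $\mathcal A'_w$ by randomized response.
>
> **Round 3.** They send $(1-r)\widetilde f_u$ and $(1-r)\widetilde f_w$. The curator outputs $f^*$.

In [1], $\varepsilon_0=0.05\varepsilon$ and the parameters are chosen by Newton's method. Our proofs allow any measurable rule. The single-source algorithm `MultiR-SS` skips Round 1, takes $\varepsilon_1=\varepsilon_2=\varepsilon/2$, and outputs $\widetilde f_u$. Where the pseudocode of [1] differs from its analysis, as in printing $\varepsilon$ for $\varepsilon_1$ in the flipping probability, we follow the analysis.

**Theoretical analysis for `MultiR-DS`.** We begin with the main theorem.

**Theorem 1.** *For all fixed $\varepsilon_1,\varepsilon_2>0$ and $\alpha\in[0,1]$, we have $\mathbb E f^*=\mathcal C_2$ and*
$$
l2(f^*)=\alpha^2V_u+(1-\alpha)^2V_w,\qquad
V_i=\frac{rd_i+2/\varepsilon_2^2}{(1-r)^2}
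=\frac{e^{\varepsilon_1}}{(1-e^{\varepsilon_1})^2}\Big(d_i+\frac{2e^{\varepsilon_1}}{\varepsilon_2^2}\Big).
$$
*That is, the loss equals (1).*

*Proof.* The error $Z_{iv}=s(\mathcal A'[i,v])-(1-r)\mathcal A[i,v]$ takes the following values.

| | kept (probability $\frac1{1+r}$) | flipped (probability $\frac r{1+r}$) |
|---|:---:|:---:|
| $\mathcal A[i,v]=1$ | $r$ | $-1$ |
| $\mathcal A[i,v]=0$ | $-r$ | $1$ |

In both rows, the mean is $0$ and the second moment is $\frac{r^2+r}{1+r}=r$. Since $\mathcal C_2=\sum_{v\in N(u)}\mathcal A[w,v]=\sum_{v\in N(w)}\mathcal A[u,v]$, equation (2) gives
$$
(1-r)(f^*-\mathcal C_2)=\alpha\Big(Y_u+\sum_{v\in N(u)}Z_{wv}\Big)+(1-\alpha)\Big(Y_w+\sum_{v\in N(w)}Z_{uv}\Big).
\tag{3}
$$
The variables on the right are centered, and each comes from its own independent draw. Hence the right side has mean $0$ and second moment $\alpha^2(2/\varepsilon_2^2+rd_u)+(1-\alpha)^2(2/\varepsilon_2^2+rd_w)$. ∎

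Taking $\alpha=1$ or $\alpha=0$ shows that $\widetilde f_i$ is unbiased with loss $V_i$. This recovers Lemma 1 and Theorem 6 of [1].

When the parameters come from Round 1, Theorem 1 holds conditionally on that round. The overall loss is then the expectation of (1), and the output is unbiased whenever this expectation is finite.

We next compare the estimators. As in [1, Theorem 9], the minimum uses the true degrees, and all estimators share the same total $\varepsilon_1+\varepsilon_2$.

**Theorem 2.** *Fix $B=\varepsilon_1+\varepsilon_2$. The minimum of $l2(f^*)$ over $\varepsilon_1\in(0,B)$ and $\alpha\in[0,1]$ exists. It is strictly below both $l2(\widetilde f_u)$ and $l2(\widetilde f_w)$ for every split of $B$.*

*Proof.* Completing the square gives
$$
l2(f^*)=H+(V_u+V_w)\Big(\alpha-\frac{V_w}{V_u+V_w}\Big)^2,\qquad H=\frac{V_uV_w}{V_u+V_w}.
\tag{4}
$$
So at each split, the best loss is $H<\min(V_u,V_w)$. Also $H\ge\frac12\min(V_u,V_w)\ge(1-r)^{-2}\varepsilon_2^{-2}$, which tends to infinity at both ends of $(0,B)$. Being continuous, $H$ attains its minimum. ∎

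**Example 1.** Let $d_u=3$, $d_w=4$, $\varepsilon_1=\ln2$ and $\varepsilon_2=1$. Then $r=\frac12$, $V_u=14$ and $V_w=16$. The best weight is $\alpha=\frac8{15}$, and the loss is $\frac{112}{15}$.

It remains to prove privacy.

**Theorem 3.** *`MultiR-DS` and `MultiR-SS` satisfy $\varepsilon$-edge LDP.*

*Proof.* Let $u$ hold the list $x$, and fix the messages of the other vertices. Put $s_v=s(\mathcal A'[w,v])$. Multiplying the conditional laws of the three rounds, the density with which $u$ sends degree $t$, list $y$ and answer $z$ is
$$
\frac{\varepsilon_0\varepsilon_2}{4(1+r)^{|U|}}
\exp\Big(-\varepsilon_0\Big|t-\sum_vx_v\Big|-\varepsilon_1\sum_v|y_v-x_v|-\varepsilon_2\Big|z-\sum_vs_vx_v\Big|\Big).
\tag{5}
$$
Keep $(t,y,z)$ fixed and change one bit of $x$. The quantities $\varepsilon_1,\varepsilon_2,r,s_v$ do not change, because the messages determine them. Since $|s_v|\le1$, the triangle inequality shows that the exponent moves by at most $\varepsilon_0+\varepsilon_1+\varepsilon_2=\varepsilon$. So the density changes by a factor of at most $e^\varepsilon$, and integrating over an event gives Definition 1.

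The same argument applies to $w$. For the other vertices, and for `MultiR-SS`, omit from (5) the factors of the messages that are not sent. ∎

The bound is pointwise, so it also holds when the other vertices react to $u$. Their conditional densities multiply (5) by factors that do not involve $x$.

**Summary of the two proofs.** Table 2 lists what each argument uses. Both loss proofs rest on the additivity of variance for independent noise. Ours applies it once, to the final estimator. For the comparison theorem we claim no saving: the non-strict form in [1] already follows from $\alpha\in\{0,1\}$, and (4) only adds strictness and the existence of the minimum.

**Table 2: Ingredients of the proofs.**

| Claim | He et al. [1] | This paper |
|---|---|---|
| Mean and loss | Mean and variance of a debiased bit; mean of $\widetilde f_u$; variance of $\widetilde f_u$; mean of $f^*$; bias–variance decomposition; covariance of the two sources; elimination of $p$ | Rescaling (2); a four-entry table; identity (3) |
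| Single-source results | Proved first, with a separate privacy proof | Special cases |
| Privacy | Two sensitivity bounds and four outside results | Density (5) and the triangle inequality |

### 3.2 Two remarks on the privacy budget

Neither remark is needed for Theorems 1–3.

**A single source needs no split.** To compute $\widetilde f_u$ alone, $w$ need only send its noisy list, and $u$ need only send its answer. Each vertex then has just one term in the exponent of (5). Hence $\varepsilon_1=\varepsilon_2=\varepsilon$ already satisfies $\varepsilon$-edge LDP.

Now $V_u$ decreases in both budgets, and $V_u\le2H$ when $d_u\le d_w$. So if it is public which vertex has the smaller degree, this untuned protocol has at most twice the optimal double-source loss.

**A stationary split need not be optimal.** The discussion after Theorem 8 of [1] asserts that the loss is globally minimal exactly where both partial derivatives vanish. This assertion is not part of the theorems, and it can fail for large budgets.

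Take $B=40$, $d_u=1$ and $d_w=10^6$. At $\varepsilon_1=10,17,20$, the values of $1/H=1/V_u+1/V_w$ round to $441$, $287$ and $342$. Thus $H$ attains its maximum over $[10,20]$ at an interior point. By (4), both partial derivatives of the loss vanish there when $\alpha=V_w/(V_u+V_w)$. Yet the loss at that point exceeds the value of $H$ at $\varepsilon_1=10$.

## 4 Related Work

**Graph analysis under edge LDP.** The closest work is [1], which supplies the algorithms, the statements, and the only earlier proof of (1) that we know. Its design, a noisy graph followed by noisy local counts, follows Imola et al. [6]. Eden et al. [7] use debiased randomized response for triangle counting. The one-bit variance $e^{\varepsilon}/(e^{\varepsilon}-1)^2$ is well known [8, 9], and our four-entry table is a rescaled derivation of it. Writing an estimation error in centered noise variables is also standard; Chen and Peng [10] do so for general subgraph counts. A later paper [13] applies common neighbor estimation to biclique counting; we have not examined its proofs.

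**Privacy through densities.** Bounding a product of conditional densities goes back to Dwork et al. [3]. Reading privacy from the sensitivity of an exponent is the idea behind the exponential mechanism of McSherry and Talwar [4]. Our proof of Theorem 3 applies these two ideas to all three rounds at once. Rogers et al. [14] study adaptively chosen budgets in general.

**Two-party inner products.** The count $\mathcal C_2$ is an inner product of two privately held bit vectors. Randomized-response protocols for that problem appear in [11, 12]. Giving each party the full budget, as in Section 3.2, is the usual accounting in that setting.

## 5 Conclusion

We reproved the unbiasedness, exact L2 loss, comparison theorem and privacy guarantee for the double-source estimator of He et al. With reports scored as $1$ and $-e^{-\varepsilon_1}$, the accuracy statements follow from identity (3), and privacy follows from density (5). The algorithm is unchanged, so its time and communication costs are those given in [1].
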